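# Convergence of the random sequential dynamics of a message passing algorithm at finite system size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random sequential message passing algorithm of Çakmak and Opper for Ising models with rotation-invariant couplings, letting the number of iterations go to infinity at a large but fixed system size $N$. We prove their effective single-node dynamics for all update probabilities, including the conjectured case $1/N$. Inside the de Almeida–Thouless (AT) region we find the exact stability threshold. It is given by an explicit $2\times2$ matrix and depends on the update probability. On its stable side the algorithm converges exponentially fast to an exact solution of the TAP equations. For the Sherrington–Kirkpatrick model in a field, single-node updates converge in the whole open AT region, whereas every fixed update probability is unstable somewhere in that region.

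---

Message passing algorithms replace high-dimensional averages by the solution of fixed point equations, such as the Thouless–Anderson–Palmer (TAP) equations. For random couplings, state evolution describes any fixed number of parallel iterations as the system size $N$ grows [1–5]. In practice one fixes $N$ and iterates until convergence, which is the opposite order of limits. This requires control of the neighborhood of the fixed point. For Gaussian matrices, such control has been obtained from local convexity of the TAP free energy [6,7].

Sequential updates have been observed to cure instabilities of parallel message passing [8,9]; see Ref. [10] for a related comparison in variational inference. Çakmak and Opper [11] considered an algorithm that updates each node with probability $\eta$ per step. Using dynamical functional theory, they derived its effective dynamics for fixed $\eta$ and conjectured that the limit $\eta\to0$ describes $\eta=1/N$. With $N\to\infty$ taken first, they found that the de Almeida–Thouless (AT) criterion decides convergence for every $\eta$. Çakmak, Lu and Opper [12] found the same independence of $\eta$ in latent Gaussian models, and left open whether random sequential updates can repair a divergent parallel algorithm. The rigorous analyses of partial updates in Refs. [13,14] concern Gaussian matrices and a number of steps that stays fixed as $N\to\infty$.

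In this paper we treat arbitrary $\eta=\eta_N$ and infinitely many steps. Theorem 1 and Lemma 1 prove the conjecture of Ref. [11]. The main result, Theorem 2, shows that a second condition besides AT governs stability at finite $N$. When both hold, the algorithm converges to an exact solution and the effective dynamics is valid at all times. Theorem 3 evaluates the second condition for the Sherrington–Kirkpatrick (SK) model, and shows that sequential updates succeed where parallel updates fail.

Consider spins $s\in\{\pm1\}^N$ with weight $\exp(\frac12s^\top Js+h\sum_is_i)$, where $J$ is rotation invariant. The TAP equations are
$$m=\tanh(h+\gamma),\qquad \gamma=Jm-\mathrm R(\chi)m .$$
Here $\mathrm R(\omega)=\mathcal G^{-1}(\omega)-1/\omega$, and $\mathcal G(z)=\lim N^{-1}\operatorname{tr}(z-J)^{-1}$ to the right of the spectrum. With $X\sim\mathcal N(0,\sigma^2)$, the constants solve $\chi=\mathbb E\cosh^{-2}(h+X)$ and $\sigma^2=(1-\chi)\mathrm R'(\chi)$. As in Refs. [5,11], put
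$$f(x)=\chi^{-1}\tanh(h+x)-x,\qquad A=\chi^{-1}(\mathcal G^{-1}(\chi)-J)^{-1}-I.\tag{1}$$
The TAP equations become $F(\gamma)=0$, where $F(x)=x-Af(x)$. The algorithm is
$$\phi^{(k)}=Af(\gamma^{(k-1)}),\qquad \gamma^{(k)}=\gamma^{(k-1)}+P^{(k)}[\phi^{(k)}-\gamma^{(k-1)}].\tag{2}$$
The diagonal matrices $P^{(k)}$ have independent Bernoulli($\eta$) entries, and $\gamma^{(0)}\sim\mathcal N(0,\sigma^2I)$. These variables are independent of each other and of $A$.

Until Theorem 3 we use only the following two properties.

* $A=O\Lambda O^\top$, with $O$ Haar orthogonal and $\Lambda$ deterministic and diagonal. The empirical law of $\Lambda$ converges to a compactly supported law $\nu$, and $\max_i\operatorname{dist}(\Lambda_{ii},\operatorname{supp}\nu)\to0$. The first three moments of $\nu$ are $0$, $c>0$ and $c\kappa$.
* $f\in C^2$ has bounded $f'$ and $f''$, with $\mathbb Ef'(X)=0$ and $c\,\mathbb Ef(X)^2=\sigma^2>0$.

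They hold for (1) when $J$ has no outliers, since $\chi^2\mathrm R'(\chi)=c/(1+c)$ and $\mathbb Ef(X)^2=(1-\chi)/\chi^2-\sigma^2$. A random $\Lambda$, as in the SK model, is covered by conditioning.

Let $L\ge1$ bound $\|A\|$, $|f'|$ and $|f''|$. Constants $C$ never depend on $N$ or $\eta$, and "w.h.p." means with probability tending to one as $N\to\infty$. Put
$$g(x)=c\,\mathbb E f(X_1)f(X_2),\qquad a=g'(\sigma^2)=c\,\mathbb Ef'(X)^2,$$
where $X_1,X_2$ are centered jointly Gaussian variables with variance $\sigma^2$ and covariance $x$. The strict AT condition is $a<1$.

We begin with the effective dynamics of Ref. [11], whose scalar variables we mark with a bar:
$$\bar\gamma^{(k)}=\bar\gamma^{(k-1)}+p^{(k)}[\bar\phi^{(k)}-\bar\gamma^{(k-1)}],\qquad \mathbb E\bar\phi^{(k)}\bar\phi^{(l)}=c\,\mathbb Ef(\bar\gamma^{(k-1)})f(\bar\gamma^{(l-1)}).\tag{3}$$
The centered Gaussian process $(\bar\phi^{(k)})_{k\ge1}$, the Bernoulli($\eta$) variables $p^{(k)}$ and $\bar\gamma^{(0)}\sim\mathcal N(0,\sigma^2)$ are independent. Put $\bar\phi^{(0)}=\bar\gamma^{(0)}$. Let $\ell_k$ be the last $j\le k$ with $p^{(j)}=1$, or $0$ if there is none. Then $\bar\gamma^{(k)}=\bar\phi^{(\ell_k)}$, and by induction all $\bar\phi^{(k)}$ and $\bar\gamma^{(k)}$ have law $\mathcal N(0,\sigma^2)$.

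**Theorem 1.** *Fix $T$ and $m$. The expected Wasserstein distance $W_2$ between the empirical law of $(\gamma_i^{(k_j)},\phi_i^{(k_j+1)})_{j\le m}$, $i\le N$, and the law of $(\bar\gamma^{(k_j)},\bar\phi^{(k_j+1)})_{j\le m}$ tends to zero as $N\to\infty$, uniformly in $\eta\in(0,1]$ and $k_1,\dots,k_m\le T/\eta$.*

*Proof.* We use the following known state evolution (Ref. [15], Theorem 2, and Ref. [16], Theorem 1). Let $x^{(k)}=AU_k(x^{(1)},\dots,x^{(k-1)};Y)$ for a fixed number of steps, with $C^1$ Lipschitz functions $U_k$ acting row by row. Let $Y$ be independent of $A$, with i.i.d. rows whose entries are Gaussian or bounded. Let $(X_k)$ be centered Gaussian and independent of $Y$, with $\mathbb EX_kX_l=c\,\mathbb EU_kU_l$. If $\mathbb EX_lU_k=0$ for $l<k$, then the empirical law of the rows of $((x^{(k)}),Y)$ converges in $W_2$, in probability, to the law of $(X_k)$ together with a row of $Y$.

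Let $Y$ consist of $\gamma^{(0)}$ and the update variables. Conditionally on the update variables, Gaussian integration by parts and $\mathbb Ef'(X)=0$ give the orthogonality condition. This proves the theorem for fixed $\eta$. Expectations converge because second moments are bounded.

For uniformity, fix $\delta>0$ and put $n=\lceil\delta/\eta\rceil$ and $\underline k=n\lfloor k/n\rfloor$. Let $\tilde\gamma$ have the same initial value and update variables as $\gamma$, but use the field $Af(\tilde\gamma^{(\underline k)})$ in step $k+1$. Each $P^{(k+1)}$ is independent of the past. Gronwall's inequality therefore gives $\mathbb E\|\tilde\gamma^{(k)}\|^2\le C_TN$ for $k\le T/\eta$. A node is updated between $\underline k$ and $k$ with probability at most $\delta$, so $\mathbb E\|\tilde\gamma^{(k)}-\tilde\gamma^{(\underline k)}\|^2\le C_T\delta N$. Thus $d_k=\mathbb E\|\gamma^{(k)}-\tilde\gamma^{(k)}\|^2$ obeys
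$$d_{k+1}\le(1-\eta)d_k+2\eta L^4(d_k+C_T\delta N),$$
which gives $\mathbb E\|\gamma^{(k)}-\tilde\gamma^{(\underline k)}\|^2\le C_T\delta N$.

The sequence $(\tilde\gamma^{(jn)})_j$ is algorithm (2) with update probability $\eta'=1-(1-\eta)^n\ge1-e^{-\delta}$, run for at most $T/\delta$ steps. Coupling the Bernoulli variables shows that changing $\eta'$ to $\eta''$ costs at most $C_{T,\delta}|\eta'-\eta''|N$ in mean square. So every case is within $C_T\delta N$ in mean square of one of finitely many cases, for every $N$. The same holds for the fields $\phi$, by Lipschitz continuity. Letting $N\to\infty$ at fixed $\eta$ shows that the corresponding effective laws are within $C_{T,m}\sqrt\delta$ in $W_2$. The triangle inequality and $\delta\to0$ finish the proof. ∎

The long-time correlations are described by the recursions of Ref. [11],
$$\mathcal C_\gamma^{(k)}=(1-\eta)\mathcal C_\gamma^{(k-1)}+\eta\,\mathcal C_\phi^{(k)},\qquad \mathcal C_\phi^{(k+1)}=(1-\eta)\mathcal C_\phi^{(k)}+\eta\,g(\mathcal C_\phi^{(k)})\qquad(k\ge1),\tag{4}$$
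with $\mathcal C_\gamma^{(0)}=0$ and $\mathcal C_\phi^{(1)}=g(0)$.

**Lemma 1.** *(a) As $\eta l\to\infty$, $\mathbb E\bar\gamma^{(k)}\bar\gamma^{(l)}-\mathcal C_\gamma^{(k)}\to0$, uniformly in $\eta$ and $k\le T/\eta$.*

*(b) For $l\ge k$, both $\mathbb E(\bar\gamma^{(k)}-\bar\gamma^{(l)})^2$ and $\mathbb E(\bar\gamma^{(k)}-\bar\phi^{(l+1)})^2$ are at most $2\sigma^2(1-\eta+\eta a)^k$.*

*Proof.* By the Hermite expansion, $g$ is a power series with nonnegative coefficients. Hence it maps $[0,\sigma^2]$ into itself and is $a$-Lipschitz there. The covariance $\mathcal C(k,l)=\mathbb E\bar\phi^{(k)}\bar\phi^{(l)}$ satisfies $\mathcal C(k+1,l+1)=\mathbb Eg(\mathcal C(\ell_k,\ell_l))$.

For (b), put $d_k=\sup_{l\ge k}(\sigma^2-\mathcal C(k,l))$ and $u_k=\mathbb Ed_{\ell_k}$. Then $d_{k+1}\le au_k$, so
$$u_{k+1}=(1-\eta)u_k+\eta d_{k+1}\le(1-\eta+\eta a)u_k .$$
Both quantities in (b) are at most $2u_k$, and $u_0=\sigma^2$.

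For (a), set $\mathcal C_\phi^{(0)}=0$. Then (4) says that $\mathcal C_\phi^{(k+1)}=\mathbb Eg(\mathcal C_\phi^{(\ell_k)})$ and $\mathcal C_\gamma^{(k)}=\mathbb E\mathcal C_\phi^{(\ell_k)}$. The error $\mathcal E(k,l)=|\mathcal C(k,l)-\mathcal C_\phi^{(k)}|$ vanishes for $k=0<l$. For $k,l\ge1$ it obeys $\mathcal E(k,l)\le a\,\mathbb E\mathcal E(\ell_{k-1},\ell_{l-1})$. Iterate this $n$ times, stopping if an index reaches zero. Each index descends through the successes of a Bernoulli sequence, so
$$\mathcal E(k,l)\le\sigma^2(1+a)^n\big[T^n/n!+\Pr(\mathrm{Bin}(l-1,\eta)<n)\big].$$
Let $\eta l\to\infty$ and then $n\to\infty$. Finally average over $(\ell_k,\ell_l)$, noting that $\eta\ell_l\to\infty$ in probability. ∎

We now turn to convergence at finite $N$. Write $D(x)=\operatorname{diag}f'(x)$, and define
$$M=\begin{pmatrix}0&\sqrt c\\ \sqrt c&\kappa\end{pmatrix}\mathsf D,\qquad \mathsf D=\frac1{\sigma^2}\,\mathbb E\left[f'(X)\begin{pmatrix}cf(X)^2&\sqrt c\,Xf(X)\\ \sqrt c\,Xf(X)&X^2\end{pmatrix}\right].\tag{5}$$
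Let $\mu_1,\mu_2$ be the eigenvalues of $M$, and let $\Sigma=\{z\in\mathbb C:|z|\le\sqrt a\}\cup\{\mu_1,\mu_2\}$. We call $\mu_j$ an *outlier* if $|\mu_j|>\sqrt a$. Put
$$\lambda_\eta(z)=2(1-\operatorname{Re}z)-\eta|1-z|^2=1-|z|^2+(1-\eta)|1-z|^2,\tag{6}$$
so that $|1-\eta+\eta z|^2=1-\eta\lambda_\eta(z)$. From now on $\eta=\eta_N\to\bar\eta\in[0,1]$, and
$$\lambda_*=\min\{1-a,\ \lambda_{\bar\eta}(\mu_1),\ \lambda_{\bar\eta}(\mu_2)\}.\tag{7}$$
Inside the AT region, $\lambda_*>0$ means $|\mu_j|<1$ for parallel updates, but only $\operatorname{Re}\mu_j<1$ for single-node updates.

For fixed $A$, we call a zero $\gamma^*$ of $F$ *stable* if there are $K,t_0>0$ such that the algorithm started at any $x$ satisfies
$$\Pr\Big(\sup_k\|\gamma^{(k)}-\gamma^*\|^2>t\Big)\le K\|x-\gamma^*\|^2/t\qquad(0<t\le t_0).\tag{8}$$

**Theorem 2.** *Let $a<1$ and $\det(I-M)\ne0$. There are a constant $r_0>0$ and a random vector $\gamma^*$ with the following properties.*

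*(i) W.h.p., $\gamma^*$ is a zero of $F$, and there is no other zero within distance $r_0\sqrt N$. Every eigenvalue of the Jacobian $AD(\gamma^*)$ is within $o_P(1)$ of $\Sigma$, and every outlier is within $o_P(1)$ of an eigenvalue. For $k=O(1/\eta)$,*
$$N^{-1}\|\gamma^{(k)}-\gamma^*\|^2=2\sigma^2-2\mathcal C_\gamma^{(k)}+o_P(1).\tag{9}$$

*(ii) If $\lambda_*>0$, then $\gamma^*$ is w.h.p. stable, and for every $0<\lambda<\lambda_*$,*
$$\sup_{k\ge0}\ (1-\eta\lambda)^{-k}\,N^{-1}\|\gamma^{(k)}-\gamma^*\|^2=O_P(1).\tag{10}$$
*In particular, w.h.p. $\gamma^{(k)}\to\gamma^*$ as $k\to\infty$ at fixed $N$. Moreover (9), and Theorem 1 with convergence in probability, hold for arbitrary deterministic times depending on $N$.*

*(iii) If $\lambda_*<0$, then $\gamma^*$ is w.h.p. not stable. If in addition $\eta=1$, $A$ is invertible and $f'\neq0$ almost everywhere, then w.h.p. $\gamma^{(k)}$ does not converge to $\gamma^*$.*

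There are two difficulties. First, $D(\gamma^*)$ depends on $A$. We handle this by comparison with a model in which a solution is planted. This strategy is due to Huang and Sellke [17] and Huang [18] for Gaussian disorder; here we carry it out by a volume estimate. Second, a perturbation of small Euclidean norm can change a few entries of $D$ by order one, so linear stability alone is not enough. We therefore also control how the dynamics acts on sparse vectors.

We first collect the facts about random matrices that we need. Let $\mathsf a,\mathsf d$ be free self-adjoint variables with respect to a trace $\tau$, where $\mathsf a$ has law $\nu$ and $\mathsf d$ has the law of $f'(X)$. For a noncommutative polynomial $W$, let $\psi_W(\mathsf d)$ be the conditional expectation of $W(\mathsf a,\mathsf d)$ onto the algebra of $\mathsf d$; here $\psi_W$ is a polynomial. It vanishes for any alternating product of centered factors that contains a factor in $\mathsf a$. By successive centering we obtain, for polynomials $p_1,p_2$ and $m,n\ge0$,
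$$\begin{aligned}
\mathsf a(\mathsf{da})^n&\mapsto0,\qquad (\mathsf{ad})^m(\mathsf{da})^n\mapsto a^n1_{m=n},\\
p_1(\mathsf a)(\mathsf{da})^n\mathsf d\,p_2(\mathsf a)&\mapsto 1_{n=0}\,\nu(p_1)\nu(p_2)\,\mathsf d .
\end{aligned}\tag{11}$$
The spectral radius of a product of two free centered elements is the product of their $L^2$ norms (Ref. [19], Proposition 4.1). Thus $\mathsf{da}$ has spectral radius $\sqrt a$.

Let $\mathcal W(x)$ denote the $W_2$ distance from the empirical law of $x\in\mathbb R^N$ to $\mathcal N(0,\sigma^2)$.

**Lemma 2.** *For every $W$ and $\vartheta>0$ there is $\iota>0$ with the following property. Let $x$ be a deterministic sequence with $\mathcal W(x)\to0$, let $D=D(x)$, and let $y,y'$ be deterministic unit vectors. For large $N$, each of*
$$\|W(A,D)\|\le\|W(\mathsf a,\mathsf d)\|+\vartheta,\qquad |y^\top(W(A,D)-\psi_W(D))y'|\le\vartheta\tag{12}$$
*fails with probability at most $e^{-\iota N}$. The bound $|N^{-1}\operatorname{tr}W(A,D)-\tau W(\mathsf a,\mathsf d)|\le\vartheta$ fails with probability at most $e^{-\iota N^2}$.*

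*Proof.* We may take $O\in SO(N)$. A function on $SO(N)$ that is $K$-Lipschitz in Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-Nt^2/(CK^2)}$ (Ref. [20], Sec. 4.4). For the norm and the bilinear form, $K=O(1)$. For the normalized trace, $K=O(N^{-1/2})$. It remains to identify the means. For the trace, this is asymptotic freeness [21].

For the norm we use the theorem of Ref. [22], Sec. 4. It says that a GOE matrix and a strongly convergent family of deterministic matrices converge jointly and strongly, meaning that the normalized traces and norms of all polynomials converge to those of the free limit. Sort $\Lambda$ in the same order as $D$. The law of $f'(X)$ is supported on an interval containing all $D_{ii}$, and $\Lambda$ has no outliers, so the pair $(\Lambda,D)$ converges strongly.

We pass to Haar matrices by the coupling of Collins and Male [23]. Antisymmetrizing the off-diagonal block of a GOE matrix of size $2N$ gives an antisymmetric Gaussian matrix $S$ such that $(S,\Lambda,D)$ converges strongly. Both $S$ and $O$ are Haar conjugates of their real block normal forms, and we use the same conjugating matrix for both. The ordered singular values of $S$ converge uniformly to the quantiles of a quarter-circle law. The ordered rotation angles of $O$ converge uniformly to those of the uniform law on $[0,\pi]$. Hence $O$ is within $o_P(1)$ in norm of a fixed continuous function of $S$. So $(O,\Lambda,D)$ converges strongly, and Ref. [21] identifies the limit.

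Finally, $\mathbb EW(A,D)$ is diagonal, by invariance under sign changes. Exchanging two coordinates shows that its $i$th and $j$th diagonal entries differ by at most $C|D_{ii}-D_{jj}|$. Thus $\mathbb EW(A,D)=\psi_N(D)$, with $\psi_N$ uniformly bounded and uniformly Lipschitz. Convergence of $N^{-1}\operatorname{tr}[W(A,D)D^n]$ for all $n$ shows that every uniform limit point of $\psi_N$ equals $\psi_W$ on the support of $f'(X)$. Hence $\|\mathbb EW(A,D)-\psi_W(D)\|\to0$. ∎

Let $\Sigma_\rho$ be the open $\rho$-neighborhood of $\Sigma$. We always take $\rho$ so small that the closure of $\Sigma_{2\rho}$ misses the point $1$ and consists of disjoint discs, one around the origin and one around each distinct outlier. Given $\epsilon>0$, define the sparse norms
$$[y]=\max_{|S|\le\epsilon N}\|y_S\|,\qquad [W]=\max_{|S|,|S'|\le\epsilon N}\|W_{S,S'}\| .$$
Let $\mathrm e_l$ be the coordinate vectors. We call $x$ *regular* if $B=D(x)A$ has these three properties:

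* **(R1)** $\|(z-B)^{-1}\|\le C_0$ for $z\notin\Sigma_\rho$, and $B$ has an eigenvalue within $\rho$ of each outlier.
* **(R2)** $[AB^n]\le\theta$ for $0\le n\le n_0$.
* **(R3)** $|\langle B^m\mathrm e_l,B^n\mathrm e_l\rangle-a^n1_{m=n}|\le\theta$ for all $l$ and $0\le m,n\le n_0$.

The parameters are always chosen in the order $\rho$, $C_0$, $(n_0,\theta)$, $\epsilon$.

To plant a solution at $x$, put $u=f(x)/\|f(x)\|$, and let $v_A$ be the direction of the component of $Au$ orthogonal to $u$. The law of $A$ is invariant under the orthogonal maps fixing $u$, and these act transitively on the unit sphere of $u^\perp$. Hence $v_A$ is uniform on this sphere. For the same reason, the conditional law of $A$ given $v_A=v$ is the law of $A^v=HAH$, where $H$ is the reflection exchanging $v$ and $v_A$.

**Lemma 3.** *For every $\rho$ there is $C_0$, and then for all $n_0,\theta$ there are $\epsilon,\iota>0$, with the following property. Let $x$ and the unit vector $v\perp u$ be deterministic sequences with $\mathcal W(x)\to0$ and $\|v-x/\|x\|\|\to0$. Then for large $N$, the point $x$ is regular for the matrix $A^v$ with probability at least $1-e^{-\iota N}$.*

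*Proof.* Apply (12) to a fixed high power of $DA$. Outside an exponentially unlikely event,
$$\|(DA)^n\|\le C(\sqrt a+\rho/2)^n\qquad\text{for all }n.\tag{13}$$
Fix a finite list of polynomials and $\vartheta>0$. The unit vectors with at most $\epsilon N$ nonzero entries have a $1/4$-net, formed support by support, with at most $\binom N{\lfloor\epsilon N\rfloor}9^{\epsilon N}$ elements. For small $\epsilon$, a union bound gives the second estimate in (12) simultaneously for all $y,y'$ that are such sparse vectors or equal to $u$ or $v$. The failure probability is still exponentially small. By $W_2$ convergence we can decrease $\epsilon$, independently of the sequence, so that $[u],[v]\le\vartheta$ for large $N$. Below, $\approx$ denotes an error that is arbitrarily small for a sufficiently long list, small $\vartheta$ and large $N$.

We have $u^\top Au\approx0$, $\|Au\|^2\approx c$ and $v^\top Au\approx0$. Therefore $H=I-ww^\top$, with $w\approx v-Au/\sqrt c$ and $w^\top Aw\approx\kappa$. In operator norm,
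$$A^v\approx A_1:=A+U\Theta U^\top,\qquad U=\Big(v-\frac{Au}{\sqrt c},\ Av-\frac{A^2u}{\sqrt c}\Big),\qquad\Theta=\begin{pmatrix}\kappa&-1\\-1&0\end{pmatrix}.$$
Put $\bar U=(v,-\sqrt c\,u)$. Expand the resolvent in powers of $DA$, using (13) for the tail and the last rule in (11) for the other terms. Uniformly in $|z|\ge\sqrt a+\rho$, this gives
$$U^\top(z-DA)^{-1}DU\approx z^{-1}\bar U^\top D\bar U .$$
Now $\bar U\Theta\bar U^\top=\sqrt c\,(uv^\top+vu^\top)+\kappa vv^\top$, and $(u,v)^\top D(u,v)\to\mathsf D$. The determinant identity for finite-rank perturbations, used as in Ref. [24], yields
$$\frac{\det(z-DA_1)}{\det(z-DA)}=\det\big(I-\Theta U^\top(z-DA)^{-1}DU\big)\approx\det(I-M/z).$$
The right side is bounded away from zero outside $\Sigma_\rho$. By the Woodbury formula and (13), the resolvent of $DA_1$ is bounded there by a constant depending only on $\rho$ and the model. Rouché's theorem gives an eigenvalue within $\rho$ of each outlier. The resolvent stays bounded along the short segment from $DA_1$ to $DA^v$, so these eigenvalues persist. This proves (R1).

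Expand a word in $A_1$ and $D$. The result is the same word in $A$ and $D$, plus finitely many terms of the form $W(A,D)U$ times a bounded matrix. For a sparse unit vector $y$ and any polynomial $W$ in the list,
$$|y^\top W(A,D)u|\le|y^\top\psi_W(D)u|+\vartheta\le C\vartheta,$$
and likewise for $v$. So the additional terms have small sparse norm. Properties (R2) and (R3) now follow from the first two rules in (11). ∎

**Lemma 4.** *Choose the parameters as in Lemma 3. Let $x$ be a random vector, depending on $A$ in any way, such that $\mathcal W(x)\to0$ and $\|F(x)\|/\sqrt N\to0$ in probability. Then w.h.p. there is a regular point $\bar x$ with $\|\bar x-x\|+\|F(\bar x)\|=o(\sqrt N)$.*

*Proof.* Choose $\delta=\delta_N\to0$ with $\delta\ge1/N$ such that both quantities are w.h.p. at most $\delta^2$. Put
$$\mathcal T=\{y:\mathcal W(y)\le\sqrt\delta\},\qquad\mathcal V=\{y\in\mathcal T:\|F(y)\|\le e^{\iota/4}\delta\sqrt N\},\qquad V_0=(2\pi e\delta^2)^{N/2}.$$
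We show that $\mathcal V$ has larger volume than its subset $\mathcal V_{\rm bad}$ of irregular points.

Fix $y\in\mathcal T$, and form $u$ and $v_A$ from $y$. Since $\mathbb EXf(X)=0$, the component $y^\perp$ of $y$ orthogonal to $u$ has norm $(\sigma+o(1))\sqrt N$. If $y\in\mathcal V$, then $v_A$ makes an acute angle with $y^\perp$ whose sine is at most $e^{\iota/4}\delta/(\sigma+o(1))$. The probability of this spherical cap is at most the $(N-2)$th power of that bound.

Given $v_A=v$ in the cap, $y$ is irregular with probability at most $e^{-\iota N}$. This holds uniformly in $y$ and $v$, because Lemma 3 applies to every sequence of them. The set $\mathcal T$ lies in a ball of volume $(2\pi e\sigma^2)^{N/2}e^{o(N)}$. Multiplying the three bounds gives $\mathbb E\operatorname{Vol}\mathcal V_{\rm bad}\le V_0e^{-3\iota N/4+o(N)}$. Hence w.h.p.
$$\operatorname{Vol}\mathcal V_{\rm bad}\le V_0e^{-\iota N/2}.\tag{14}$$

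For the lower bound, note that $\{D(y):y\in\mathcal T\}$ has operator norm nets of any fixed mesh with $e^{O(N)}$ elements. The trace estimate of Lemma 2 has speed $N^2$, so it holds uniformly on $\mathcal T$. In particular it holds for $D=D(x)$. Put
$$Q=\exp\Big(\sum_{j=1}^n(AD)^j/j\Big).$$
Let $\zeta$ be uniform on the circle $|\zeta|=\sqrt a$. By (11) and polynomial approximation, in probability,
$$\frac1N\log\det Q\to0,\qquad\frac1N\|(I-AD)Q\|_F^2\to\mathbb E\Big|(1-\zeta)e^{\sum_{j\le n}\zeta^j/j}\Big|^2 .$$
Since $a<1$, the last expectation tends to $1$ as $n\to\infty$. Fix $n$ so that it is less than $e^{\iota/4}$.

Consider $x'=x+\delta Q\xi$, with $\xi$ an independent standard Gaussian vector. With conditional probability at least $1/2$ we have
$$\|\xi\|^2\ge N-o(N),\qquad\|Q\xi\|_4^4\le CN,\qquad\|(I-AD)Q\xi\|\le(e^{\iota/8}+o(1))\sqrt N .$$
On this event $\|x'-x\|\le C\delta\sqrt N$, and Taylor's formula gives
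$$\|F(x')\|\le\|F(x)\|+\delta\|(I-AD)Q\xi\|+L^2\delta^2\|Q\xi\|_4^2\le e^{\iota/4}\delta\sqrt N .$$
So $x'\in\mathcal V$. On the same event the density of $x'$ is at most $e^{o(N)}/V_0$. These points therefore fill a volume of at least $V_0e^{-o(N)}$, and by (14) one of them is regular. ∎

The next two lemmas concern a fixed matrix $A$ and a regular point $\bar x$ with $\|F(\bar x)\|=o(\sqrt N)$, for large $N$. Write $D=D(\bar x)$ and $B=DA$. Let $\mathcal D$ be the convex set of diagonal matrices $\tilde D$ with $\|\tilde D\|\le L$ and $\|\tilde D-D\|_F\le r\sqrt N$. The radius $r$ is chosen after $\epsilon$. Separating the entries of $\tilde D-D$ according to their size gives
$$\tilde D-D=E_1+E_2,\qquad\|E_1\|\le r/\sqrt\epsilon,\qquad\|E_2\|\le2L,\tag{15}$$
where $E_1$ and $E_2$ have disjoint supports and $E_2$ has at most $\epsilon N$ nonzero entries.

**Lemma 5.** *If $n_0$ is large and $\theta,r$ are small, then every $\tilde DA$ with $\tilde D\in\mathcal D$ satisfies (R1) with $(2\rho,C)$ in place of $(\rho,C_0)$. Moreover, $F$ has exactly one zero $\gamma^*$ within distance $r\sqrt N/L$ of $\bar x$, and $\|\gamma^*-\bar x\|=o(\sqrt N)$.*

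*Proof.* Let $z\notin\Sigma_{2\rho}$ and $R_z=(z-B)^{-1}$. By Runge's theorem and compactness, finitely many polynomials approximate all the functions $(z-\cdot)^{-1}$ on the closure of $\Sigma_\rho$ to any prescribed accuracy. Cauchy's formula and (R1) transfer this approximation to $R_z$. By (R2) we can thus arrange $[AR_z]\le1/(4L)$.

Suppose $(z-\tilde DA)y=b$. Put $b'=b+E_1Ay$ and $w=E_2Ay$, so that $y=R_z(b'+w)$. The vector $w$ is sparse, so
$$\|w\|\le2L[Ay]\le2L^2C_0\|b'\|+\tfrac12\|w\|.$$
Thus $\|y\|\le C\|b'\|\le C\|b\|+CLr\epsilon^{-1/2}\|y\|$. For small $r$ this is the resolvent bound. The eigenvalues near the outliers persist because $\mathcal D$ is convex.

For $x,x'$ in the stated ball, $F(x)-F(x')=(I-A\tilde D)(x-x')$ with some $\tilde D\in\mathcal D$. The transposed resolvent bound at $z=1$ gives $\|x-x'\|\le C\|F(x)-F(x')\|$. Hence $F$ is injective on the ball, and $\|F\|$ attains its minimum in the interior. The Jacobian of $F$ is invertible there, so the minimum is zero. The same inequality bounds $\|\gamma^*-\bar x\|$. ∎

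**Lemma 6.** *Let $0<\lambda<\lambda_*$. The parameters can be chosen so that, for some $C,r_1>0$, the algorithm started at any $x$ satisfies*
$$\Pr\Big(\sup_k(1-\eta\lambda)^{-k}\|\gamma^{(k)}-\gamma^*\|^2>t\Big)\le C\|x-\gamma^*\|^2/t\qquad(0<t\le r_1^2N).\tag{16}$$

*Proof.* Put $\varrho^2=1-\eta\lambda\ge1-\lambda$ and $G=(1-\eta)I+\eta B$.

*Step 1: bounds on $G$.* Fix $\lambda'\in(\lambda,\lambda_*)$. By (6) and (7), we have $\lambda_\eta\ge\lambda'$ on the closure of $\Sigma_\rho$ for small $\rho$ and large $N$. Cauchy's formula and (R1) give
$$\varrho^{-n}\|G^n\|\le Ce^{-(\lambda'-\lambda)\eta n/2}.\tag{17}$$
Fix $\Gamma$ with $4/(5-a-\lambda)<\Gamma<1$. We claim that for any $\vartheta\in(0,1)$ we can choose $n_0,\theta$ so that
$$\eta\sum_{n\ge0}\varrho^{-n}[AG^n]\le\vartheta,\qquad\max_l\ \eta(1-\eta)\sum_{n\ge0}\varrho^{-2n-2}\|(B-I)G^n\mathrm e_l\|^2\le\Gamma.\tag{18}$$
By (17), the terms with $\eta n>T$ contribute arbitrarily little when $T$ is large. For $\eta n\le T$, the coefficient of $B^j$ in $G^n$ lies in $[0,T^j/j!]$. We can therefore truncate $G^n$ at degree $n_0-1$, with an error that is small uniformly in $\eta$ and $n$. Now (R2) gives the first bound.

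For the second, (R3) lets us replace $\|p(B)\mathrm e_l\|^2$ by $\mathbb E|p(\zeta)|^2$ for the truncated polynomials $p$, where $\zeta$ is uniform on $|\zeta|=\sqrt a$. Undo the two truncations and sum the geometric series using (6). Up to an arbitrarily small error, the second expression in (18) equals
$$\mathbb E\,\frac{(1-\eta)|1-\zeta|^2}{1-a-\lambda+(1-\eta)|1-\zeta|^2}\le\frac4{5-a-\lambda}.$$
This proves (18). We also take $r$ so small that $Lr/\sqrt\epsilon\le\vartheta$. The constants $C$ in Steps 2–4 do not depend on $\vartheta$.

*Step 2: the error equation.* The vector $z^k=f(\gamma^{(k)})-f(\gamma^*)$ satisfies
$$z^{k+1}=z^k+P^{(k+1)}y^k,\qquad y^k=(B-I)z^k+w^k,$$
where $w^k=f(\gamma^*+Az^k)-f(\gamma^*)-Bz^k$. Put $r_1=r/(2L^3)$. We modify the process by setting $w^k=0$ whenever $\|z^k\|>Lr_1\sqrt N$. Otherwise $w^k=(\tilde D-D)Az^k$ with $\tilde D\in\mathcal D$. In both cases (15) gives $w^k=w_1^k+w_2^k$, where the supports are disjoint, $w_2^k$ has at most $\epsilon N$ nonzero entries, and
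$$\|w_1^k\|\le\vartheta\|z^k\|,\qquad\|w_2^k\|\le2L[Az^k].\tag{19}$$
Separating the mean of the updates from their fluctuation, we get
$$z^k=G^kz^0+\eta\sum_{j<k}G^{k-1-j}w^j+Z^k,\qquad Z^k=\sum_{j<k}\sum_l(P^{(j+1)}_{ll}-\eta)\,y_l^j\,G^{k-1-j}\mathrm e_l.\tag{20}$$
For fixed $k$, the terms of $Z^k$ are martingale differences when ordered by $(j,l)$.

*Step 3: the update noise.* Fix a finite horizon $K$. For a random sequence $z=(z^k)$ put
$$\|z\|_\varrho^2=\eta\sum_{k\le K}\varrho^{-2k}\,\mathbb E\|z^k\|^2,$$
and define $[z]_\varrho$ in the same way from the sparse norm. All such norms below are finite. Young's convolution inequality and (17) give $\|z-Z\|_\varrho\le C(\|z^0\|+\|w\|_\varrho)$. Orthogonality of martingale differences, together with (17) and (18), gives
$$\|Z\|_\varrho\le C\|y\|_\varrho,\qquad\|(B-I)Z\|_\varrho\le\sqrt\Gamma\,\|y\|_\varrho .$$
Insert these bounds into $y=(B-I)z+w$. Since $\Gamma<1$, we obtain
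$$\|y\|_\varrho+\|z\|_\varrho\le C(\|z^0\|+\|w\|_\varrho).\tag{21}$$

*Step 4: the nonlinear term.* Put $s=\lfloor\epsilon N\rfloor$. Split each column $AG^n\mathrm e_l$ as $b+b'$, where $b$ keeps the $s$ entries of largest modulus. Then $\|b\|\le[AG^n]$ and $\|b'\|_\infty\le[AG^n]/\sqrt s$. Consequently
$$\sqrt s\,\|b'\|_4^2\le\sqrt s\,\|b'\|_\infty\|b'\|\le[AG^n]\,\|AG^n\|.$$
This splits $AZ^k$ into two martingale sums $Y+Y'$, with $[AZ^k]^2\le2\|Y\|^2+2\sqrt s\,\|Y'\|_4^2$.

For $Y$ we use orthogonality. For $Y'$ we use Nemirovski's inequality $\mathbb E\|\sum_id_i\|_4^2\le3\sum_i\mathbb E\|d_i\|_4^2$ [25]. It holds for martingale differences because the second derivative of $\|\cdot\|_4^2$ in a direction $d$ is at most $6\|d\|_4^2$. Together these give
$$\mathbb E\big([AZ^k]^2\big)\le8\eta\sum_{j<k}[AG^{k-1-j}]\,\|AG^{k-1-j}\|\ \mathbb E\|y^j\|^2 .$$
By (17) and (18), it follows that $[AZ]_\varrho\le C\sqrt\vartheta\,\|y\|_\varrho$.

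Now apply $A$ to (20). Use (17) for $z^0$ and $w_1$, and (18) for the sparse input $w_2$. This gives
$$[Az]_\varrho\le C\big(\|z^0\|+\|w_1\|_\varrho+\vartheta\|w_2\|_\varrho+\sqrt\vartheta\,\|y\|_\varrho\big).$$
With (19) and (21), we get $\|w\|_\varrho\le C\|z^0\|+C\sqrt\vartheta\,\|w\|_\varrho$. Choose $\vartheta$ so that $C\sqrt\vartheta\le1/2$. Then (21) yields $\|z\|_\varrho\le C\|z^0\|$, and we may let $K\to\infty$.

*Step 5: removing the modification.* Define $\Delta^0=x-\gamma^*$ and $\Delta^{k+1}=\Delta^k+P^{(k+1)}(Az^k-\Delta^k)$. Since $1-\eta\le\varrho^2$, the variables $V_k=\varrho^{-2k}\|\Delta^k\|^2$ satisfy
$$\mathbb E(V_{k+1}\mid P^{(1)},\dots,P^{(k)})\le V_k+\eta L^2\varrho^{-2k-2}\|z^k\|^2 .$$
Optional stopping gives
$$t\Pr\big(\sup_kV_k>t\big)\le V_0+C\|z\|_\varrho^2\le C\|x-\gamma^*\|^2 .$$
On the event $\sup_kV_k\le r_1^2N$, induction shows that $\Delta^k=\gamma^{(k)}-\gamma^*$ and $\|z^k\|\le Lr_1\sqrt N$ for all $k$. The modification is then never used, and (16) follows. ∎

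*Proof of Theorem 2.* (i) Let $T_N\to\infty$ so slowly that Theorem 1 with $m=2$ holds for times up to $k_N=\lceil T_N/\eta\rceil$. By Lemma 1(b), the vector $x=\gamma^{(k_N)}$ satisfies the hypotheses of Lemma 4. Let $\gamma^*$ be a zero of $F$ nearest to $x$, or $0$ if there is none. For any allowed choice of parameters, $\gamma^*$ is w.h.p. the zero provided by Lemmas 4 and 5. This gives uniqueness in a ball and $\|\gamma^*-x\|=o_P(\sqrt N)$. The spectral claims follow because $\rho$ can be arbitrarily small. Equation (9) follows from Theorem 1 at the times $k,k_N$ and Lemma 1(a).

(ii) By Lemma 6, $\gamma^*$ w.h.p. satisfies (16), and so it is stable. Put $k_0=\lceil T/\eta\rceil$, and let $\hat\gamma$ be a zero nearest to $\gamma^{(k_0)}$. By (9) and Lemma 1, w.h.p.
$$\|\gamma^{(k_0)}-\gamma^*\|^2\le3\sigma^2e^{-(1-a)T}N .$$
For large $T$, uniqueness therefore gives $\hat\gamma=\gamma^*$ w.h.p.

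The vector $\hat\gamma$, and the event that it satisfies (16), depend only on $A$ and $\gamma^{(k_0)}$. So we may apply (16) conditionally from time $k_0$, with $t=r_1^2N$. Outside an event of probability $Ce^{-(1-a)T}+o(1)$, the part of the supremum in (10) with $k\ge k_0$ is at most $r_1^2(1-\eta\lambda)^{-k_0}\le C_T$. The part with $k\le k_0$ is $O_P(1)$, because $(1+C\eta)^{-k}(N+\|\gamma^{(k)}\|^2)$ is a nonnegative supermartingale. Since $T$ is arbitrary, (10) follows.

For arbitrary times, replace each $k$ by $\min(k,k_0)$. By (10), Lemma 1(b) and the Lipschitz continuity of $f$, this changes the empirical and the effective quantities arbitrarily little when $T$ is large.

(iii) Some $\mu_j$ has $\lambda_{\bar\eta}(\mu_j)<0$. By (6), $|\mu_j|>1$, so $\mu_j$ is an outlier. By (i), the matrix $G_*=(1-\eta)I+\eta AD(\gamma^*)$ w.h.p. has spectral radius greater than one.

Let $\Psi_k$ be the derivative at $\gamma^*$ of $k$ fresh steps of the algorithm, so that $\mathbb E\Psi_k=G_*^k$. Suppose that (8) holds. Letting $x\to\gamma^*$ along a unit vector $y$, with $t$ rescaled, gives $\Pr(\|\Psi_ky\|^2>t)\le K/t$ for all $t>0$. Then $\|G_*^ky\|\le\mathbb E\|\Psi_ky\|\le2\sqrt K$ for all $k$, a contradiction.

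For $\eta=1$ we use the standard cone argument. Fix $A$ and any isolated zero of $F$ at which $AD$ has an eigenvalue of modulus greater than one. Split $\mathbb R^N$ into the expanding spectral subspace and its spectral complement. In adapted norms, differences of nearby orbits that lie in the cone $\|y_{\rm exp}\|>\|y_{\rm rest}\|$ stay in it and grow geometrically. So the points whose orbits remain in a small neighborhood of the zero lie on a Lipschitz graph of positive codimension, which is a null set. Preimages of null sets under $x\mapsto Af(x)$ are null, since its Jacobian is invertible almost everywhere. There are countably many isolated zeros, and $\gamma^{(0)}$ has a density. Hence almost surely none of these zeros is the limit. ∎

We now specialize to single-node updates, $\eta=1/N$. With $t=k/N$, the recursions (4) are the Euler scheme for
$$\dot{\mathcal C}_\gamma=\mathcal C_\phi-\mathcal C_\gamma,\qquad\dot{\mathcal C}_\phi=g(\mathcal C_\phi)-\mathcal C_\phi,\qquad\mathcal C_\gamma(0)=0,\quad\mathcal C_\phi(0)=g(0).$$
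The scheme converges because $g$ is Lipschitz on $[0,\sigma^2]$. By Theorem 1 and Lemma 1(a), the overlap $N^{-1}\langle\gamma^{(\lfloor Nt\rfloor)},\gamma^{(\lfloor Nt'\rfloor)}\rangle$ tends to $\mathcal C_\gamma(t)$ in probability as $N\to\infty$ and then $t'\to\infty$. This is the conjecture of Ref. [11], for every value of $a$.

For the SK model we can evaluate the criterion of Theorem 2. Let $J$ be centered Gaussian with $\mathbb EJ_{ij}^2=\beta^2(1+\delta_{ij})/N$, and let $h\neq0$. Then $\sigma^2=\beta^2q$, where $q=1-\chi=\mathbb E\tanh^2(h+X)$.

**Theorem 3.** *Suppose that $\beta^2\,\mathbb E\cosh^{-4}(h+X)<1$. Then $a<1$, $\det(I-M)>0$, and*
$$\eta_c:=\min_j\frac{2(1-\operatorname{Re}\mu_j)}{|1-\mu_j|^2}>0 .$$
*Part (ii) of Theorem 2 applies if $\bar\eta<\eta_c$, and so in particular if $\eta=1/N$. Part (iii) applies if $\bar\eta>\eta_c$. At $\beta=1$ the hypothesis holds for every $h\ne0$, and $\eta_c<8q$, which tends to zero as $h\to0$.*

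*Proof.* Put $w=\cosh^{-2}(h+X)$ and
$$s=\beta^2\chi^2,\qquad\alpha=\beta^2\mathbb Ew^2,\qquad x=\beta^2\chi,\qquad y=\sigma^2\chi=x-s,\qquad b=3\alpha-2x .$$
Then $s<\alpha<1$. Also $b<\alpha$, because $\alpha<x$.

The semicircle law satisfies $z=1/\mathcal G+\beta^2\mathcal G$. Since $s<1$, the point $\mathcal G^{-1}(\chi)$ lies strictly to the right of the spectrum. Differentiating twice shows that $A+I$ has limiting moments $1$, $(1-s)^{-1}$ and $(1-s)^{-3}$. Therefore
$$c=\frac s{1-s},\qquad\kappa=\frac{s(3-2s)}{(1-s)^2},\qquad a=\frac{\alpha-s}{1-s}<1 .$$
Gaussian integration by parts gives
$$\mathbb E[X\tanh(h+X)]=y,\qquad\mathbb E[Xw\tanh(h+X)]=qb,\qquad\mathbb E[X^2w]=\sigma^2(\chi-2qb).$$
Substituting into (5), we find
$$\mathsf D_{22}=-\frac{2yb}s,\qquad\sqrt c\,\mathsf D_{12}=\frac{b-s+2yb}{1-s},\qquad c\,\mathsf D_{11}=\frac s{(1-s)^2}\Big(2s-2b-2yb-\frac{\alpha-s}y\Big).$$
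For any model, $\operatorname{tr}M=2\sqrt c\,\mathsf D_{12}+\kappa\mathsf D_{22}$ and
$$\det(I-M)=(1-\sqrt c\,\mathsf D_{12})^2-\mathsf D_{22}(\kappa+c\,\mathsf D_{11}).\tag{22}$$
In the present case these reduce to
$$\det(I-M)=\frac{1-b(2-\alpha)}{(1-s)^2},\qquad\operatorname{tr}(I-M)=\frac{2\,(1-s+b(x-1))}{(1-s)^2}.\tag{23}$$
The determinant is positive, since $1-b(2-\alpha)>(1-\alpha)^2$. The trace is positive if $b\ge0$, since $1-s+b(x-1)=(1-s)(1-b)+yb$. It is also positive if $b<0$ and $x\le1$.

In the remaining case, $b<0$ and $x>1$, use the tilted expectation $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[w\,\cdot\,]/\chi$. Put $p=\tilde{\mathbb E}w=\alpha/x$, so that $\chi\le p<1$ and $x<1/p$. The weight $w$ is log-concave in $X$. By the Brascamp–Lieb inequality [26], the tilted variance of $X$ is therefore at most $\sigma^2$. Since $\tilde{\mathbb E}X^2=\sigma^2(1+2q|b|/\chi)$, we obtain
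$$\frac{q|b|}\chi\le\frac{(\tilde{\mathbb E}X)^2}{2\sigma^2}\le\tilde{\mathbb E}\log\frac w\chi\le\frac p\chi-1 .$$
The middle step is the variational inequality for relative entropy, applied to a linear function of $X$. The last step uses $\log u\le u-1$. Thus $|b|\le(p-\chi)/(1-\chi)$, and
$$|b|(x-1)\le\frac{p-\chi}p\cdot\frac{1-p}{1-\chi}\le1-\frac\chi p<1-x\chi=1-s .$$
So the trace is positive in all cases. Both eigenvalues of $I-M$ then have positive real part, which gives $\eta_c>0$. By (6), $\lambda_*$ has the sign of $\eta_c-\bar\eta$.

At $\beta=1$ we have $b<\alpha<x=1-q$ and $s=(1-q)^2$. Equation (23) gives
$$\operatorname{tr}(I-M)=\frac{2(2-q-b)}{q(2-q)^2}>\frac1{2q}.$$
Hence $\operatorname{Re}(1-\mu_j)>1/(4q)$ for some $j$, and $\eta_c\le2/\operatorname{Re}(1-\mu_j)<8q$. As $h\to0$, any limit point of $q$ solves $q=\mathbb E\tanh^2(\sqrt q\,Z)$ with $Z$ standard normal. Since $\tanh^2u<u^2$ for $u\ne0$, the limit is zero. ∎

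In the SK model $A$ is almost surely invertible, and $f'$ has at most two zeros. So at $\beta=1$ and small $h\neq0$, the parallel algorithm first approaches a TAP solution, as state evolution predicts, but w.h.p. fails to converge to it. With the same parameters, the single-node algorithm converges.

For other ensembles, even single-node updates can be unstable inside the AT region. Take $\tanh^2h>1/3$ and $\sigma$ small, and define $\chi$, $f$ and $c=\sigma^2/\mathbb Ef(X)^2$ accordingly. Then $a<1$, and $\mathsf D_{22}=-2\sigma^2\mathbb E[w(3w-2)]/\chi>0$. Let $\nu$ be the centered law on the two points $K>c$ and $-c/K$. It has variance $c$ and $\kappa=K-c/K$, and it arises in (1) from $J=-\chi^{-1}(A+I)^{-1}$. For large $K$, the determinant (22) is negative. Then $M$ has a real eigenvalue greater than one, and $\lambda_*<0$ for every $\bar\eta$.

We have analyzed the random sequential algorithm with the number of iterations sent to infinity before the system size. The AT parameter of Ref. [11] sets the radius of the disc that contains the bulk of the Jacobian spectrum. Up to two further eigenvalues are invisible to the effective dynamics started at its stationary variance. They make stability depend on the update probability. For the Ising algorithm at finite size, this answers the question raised in Ref. [12]: random sequential updates can converge when parallel updates do not reach the solution.

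Some cases remain open. Theorem 2 does not cover $a\ge1$, $\lambda_*=0$ or $\det(I-M)=0$; there our results concern only times of order $1/\eta$. For $\eta<1$ and $\lambda_*<0$ we have proved instability in the sense of (8), but not that a typical trajectory fails to converge. It would also be interesting to find the analog of $M$ for algorithms that adapt $\chi$ during the iteration.

**References**

[1] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[2] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[3] S. Rangan, P. Schniter and A. K. Fletcher, *Vector approximate message passing*, arXiv:1610.03082.

[4] Z. Fan, *Approximate message passing algorithms for rotationally invariant matrices*, arXiv:2008.11892.

[5] B. Çakmak and M. Opper, Phys. Rev. E **99**, 062140 (2019).

[6] M. Celentano, Z. Fan and S. Mei, *Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization*, Ann. Statist. **51** (2023).

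[7] M. Celentano, *Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy*, arXiv:2208.09550.

[8] F. Caltagirone, F. Krzakala and L. Zdeborová, *On convergence of approximate message passing*, arXiv:1401.6384.

[9] A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborová, *Sparse estimation with the swept approximated message-passing algorithm*, arXiv:1406.4311.

[10] D. Pati, *Stability of sequential and parallel coordinate ascent variational inference*, arXiv:2603.20929.

[11] B. Çakmak and M. Opper, *Exact solution to the random sequential dynamics of a message passing algorithm*, arXiv:2101.01571.

[12] B. Çakmak, Y. M. Lu and M. Opper, *Analysis of random sequential message passing algorithms for approximate inference*, arXiv:2202.08198.

[13] R. Rossetti, B. Nazer and G. Reeves, *Linear operator approximate message passing (OpAMP)*, arXiv:2405.08225.

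[14] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, *Sequential dynamics in Ising spin glasses*, arXiv:2506.09877.

[15] R. Dudeja, S. Sen and Y. M. Lu, *Spectral universality of regularized linear regression with nearly deterministic sensing matrices*, arXiv:2208.02753.

[16] S. Liu and J. Ma, *Unifying AMP algorithms for rotationally-invariant models*, arXiv:2412.01574.

[17] B. Huang and M. Sellke, *Strong topological trivialization of multi-species spherical spin glasses* (2023).

[18] B. Huang, *Capacity threshold for the Ising perceptron*, Proc. FOCS (2024).

[19] U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000).

[20] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[21] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[22] Z. Fan, Y. Sun and Z. Wang, *Principal components in linear mixed models with general bulk*, arXiv:1903.09592.

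[23] B. Collins and C. Male, *The strong asymptotic freeness of Haar and deterministic matrices*, arXiv:1105.4345.

[24] T. Tao, Probab. Theory Relat. Fields **155**, 231 (2013).

[25] L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner, Amer. Math. Monthly **117**, 138 (2010).

[26] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
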